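# EFFICIENT ESTIMATORS WHICH DOMINATE THE SAMPLE MEAN FOR SYMMETRIC UNIMODAL DISTRIBUTIONS: THE EXACT LARGE SAMPLE RANGE IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

The center $\theta$ of an unknown $p$-variate density $f$, $p\ge3$, is estimated from $n$ observations under quadratic loss. The density is assumed to be centrally symmetric, with finite variance and unimodal one-dimensional projections. For $n\ge n_0(p)$ we construct one estimator whose risk is smaller than that of the sample mean for every such $f$ and every $\theta$. For each fixed $f$ with finite Fisher information it is also asymptotically efficient, uniformly on $\|\theta\|\le e^{rn}$, provided $0\le r<J(f)/2$. Here $J(f)$ is the Kullback–Leibler divergence of $f$ from the normal density with the same covariance. The exponent is exact. If $r>J(f)/2$, no estimator which dominates the sample mean has an asymptotically smaller maximum risk than the sample mean on this ball.

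## 1. Introduction.

Let $X_i=\theta+Z_i$, $i=1,\dots,n$, where the $Z_i$ are independent with a common density $f$ on $\mathbb R^p$ having mean zero and covariance matrix $\Sigma_f$. We estimate $\theta$ with loss

$$L(\delta,\theta)=\|\delta-\theta\|^2 \tag{1.1}$$

and write $R(\delta;f,\theta)$ for the risk. General quadratic loss is treated in Section 5. The sample mean $\bar X$ has risk $\operatorname{tr}\Sigma_f/n$. This paper determines how much can be gained, when $f$ is unknown, by an estimator which is never allowed to be worse than $\bar X$.

For normal errors, $\bar X$ is admissible when $p\le2$ and inadmissible when $p\ge3$ (Blyth [4], Stein [17], James and Stein [16]). Brandwein and Strawderman [6] found explicit improvements for all spherically symmetric unimodal distributions, and Brandwein [5] removed unimodality for $p\ge4$. The concluding section of [6] takes up two further matters. The first is robustness: their estimators require only a bound on one inverse moment. The second is the case of several observations, where $\bar X$ is usually not the best invariant estimator, so that a good estimator must do more than shrink it.

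These two matters have largely been studied separately. Cellier and Fourdrinier [9] obtained domination simultaneously for all spherical distributions when a residual vector is jointly spherical with the observation; see also the review [7]. That assumption excludes independent nonnormal samples. Berger, Bock, Brown, Casella and Gleser [2] treated normal errors with unknown covariance. Xu [22] treated sign-invariant errors with known moments, and Fathi, Goldstein, Reinert and Saumard [14] treated broad classes in high dimension. For fixed $p$, the relative gain from estimators of James–Stein type disappears once $\|\theta\|$ is large compared with $n^{-1/2}$.

The adaptive estimators of Stein [18], Beran [1], Stone [19] and Bickel [3] attain the information bound at every $\theta$ without knowledge of the symmetric density $f$. Wang and Gao [21] have recently studied instance-optimal adaptive rates. This theory does not provide domination of $\bar X$ in exact risk. Indeed, no translation equivariant estimator can dominate $\bar X$, since $\bar X$ is the unique best such estimator under normality.

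We show that exact domination and efficiency can be had together, and we find the range of $\theta$ on which this is possible.

DEFINITION 1.1. The class $\mathcal U$ consists of the densities $f$ with finite second moments such that $f(z)=f(-z)$ and $a'Z$ is unimodal for every $a\ne0$, where $Z$ has density $f$.

Subject to finite variance, $\mathcal U$ contains the densities of [6], all elliptically symmetric densities ($p\ge3$), all symmetric log-concave densities, and all mixtures of these. Let $\varphi_f$ be the $N(0,\Sigma_f)$ density, and define the *negentropy*

$$J(f)=\int f\log(f/\varphi_f)\in[0,\infty].$$

It vanishes only when $f$ is normal. Put $a_\xi(z)=\sin\xi'z-\xi'z\,E\cos\xi'Z$ and

$$v(f)=\inf E\Big\|Z-\sum_k c_k\,a_{\xi_k}(Z)\Big\|^2, \tag{1.2}$$

the infimum being over finite sums with $c_k,\xi_k\in\mathbb R^p$. We say that $f$ has finite Fisher information $\mathcal I_f=\int\nabla f\nabla f'/f$ if $\sqrt f$ has a square integrable weak gradient.

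**THEOREM 1.1.** *Let $p\ge3$. There exist $n_0=n_0(p)$ and estimators $\delta_n$, not depending on $f$, with properties* (a) *and* (b).

(a) *If $n\ge n_0$, then $R(\delta_n;f,\theta)<R(\bar X;f,\theta)$ for all $f\in\mathcal U$ and all $\theta\in\mathbb R^p$.*

(b) *If $f\in\mathcal U$ and $0\le r<J(f)/2$, then*

$$\limsup_{n\to\infty}\ \sup_{\|\theta\|\le e^{rn}} nR(\delta_n;f,\theta)\le v(f).$$

*When $f$ has finite Fisher information, the limit exists and equals $\operatorname{tr}\mathcal I_f^{-1}$. When $f$ is uniform on a symmetric convex body, the limit is zero.*

(c) *Conversely, let $f\in\mathcal U$ and $r>J(f)/2$. If any estimators $\delta_n^*$ satisfy $R(\delta_n^*;\varphi_f,\theta)\le R(\bar X;\varphi_f,\theta)$ for all $\theta$, then*

$$\liminf_{n\to\infty}\ \sup_{\|\theta\|\le e^{rn}} nR(\delta_n^*;f,\theta)\ge\operatorname{tr}\Sigma_f .$$

The exponent has a simple explanation. Under normality, shrinkage saves an amount of order $\|\theta\|^{-2}$. A normal sample resembles a sample from $f$ with probability about $e^{-nJ(f)}$, and the saving must pay for the mistakes then made. The difficulty is to show that no other distribution imposes a stricter limit.

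Section 2 obtains the small saving due to shrinkage. Section 3, which contains the main step, enlarges that saving exponentially on samples which do not look normal. Section 4 uses it to pay for an efficient correction and proves Theorem 1.1. Section 5 contains remarks, and Section 6 is an appendix of auxiliary lemmas.

## 2. A shrinkage correction for symmetric unimodal distributions.

Constants $c,C>0$, remainder terms and the phrase "for large $n$" are uniform in $f\in\mathcal U$ and $\theta$, until $f$ is fixed in Section 4.2. They may depend on $p$ and on the tuning constants $\eta,b$ of Section 3.

### 2.1. Conditioning on the errors up to sign.

Write

$$\mu=n\theta,\quad W=\sum Z_i,\quad Y=\sum X_i=\mu+W,\quad V=\sum Z_iZ_i',$$

$$S=\sum(X_i-\bar X)(X_i-\bar X)'=V-WW'/n .$$

For a statistic $g$, the risk difference is

$$\Delta(g)=n^2[R(\bar X+g/n;f,\theta)-R(\bar X;f,\theta)]=E[2W'g+\|g\|^2],$$

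which is convex in $g$.

As in Efron [13] and Eaton and Efron [12], we condition on $(\pm Z_1,\dots,\pm Z_n)$. We call this the *orbit* and denote conditional expectation and probability by $E_*$ and $P_*$. Given the orbit, $V$ is fixed and the signs $\varepsilon_i$ of the errors are independent and fair. Thus $\omega=V^{-1/2}W$ has conditional covariance $I$. By Khintchine's inequality, each of its conditional moments is bounded uniformly over orbits.

Put $q=W'S^{-1}W$ and $\kappa=(1-\|\omega\|^2/n)^{-1}$. Then

$$q=\kappa\|\omega\|^2,\qquad\kappa=1+q/n,\qquad V/\kappa\le S\le V,\qquad S^{-1}W=\kappa V^{-1}W. \tag{2.1.1}$$

Let $\lambda$ and $\lambda_0$ be the smallest eigenvalues of $S$ and $V$, and set

$$T=n+Y'S^{-1}Y,\qquad T_0=n+\mu'V^{-1}\mu,\qquad\Gamma=\lambda_0/T_0 .$$

With $m=n+\mu'S^{-1}\mu$ and $t=\mu'S^{-1}W$, we have

$$T=m+2t+q,\qquad T_0\le m\le\kappa T_0,\qquad t^2\le mq,\qquad m\le2(1+q)T. \tag{2.1.2}$$

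It follows that

$$T_0/T\le2(1+q),\qquad|T/T_0-1|\le4(1+q)/\sqrt n. \tag{2.1.3}$$

Unimodality is needed only to control large values of $\kappa$. By Lemma 6.1, for each $a>0$ there is a $\kappa_0$ such that, for each $k$ and large $n$,

$$E[\Gamma(1+q)^k;\ \kappa>\kappa_0]\le e^{-an}E\Gamma. \tag{2.1.4}$$

On the complementary event $q\le\kappa_0\|\omega\|^2$. Hence

$$E[\Gamma(1+q)^k]\le C_kE\Gamma. \tag{2.1.5}$$

### 2.2. The saving due to shrinkage.

We use a correction of the type studied for normal errors in [2]:

$$g_1=-\lambda S^{-1}Y/T .$$

**LEMMA 2.2.1.** *If $p\ge3$ and $n$ is large, then $EW'g_1\le-\frac12E\Gamma$ and $E\|g_1\|^2\le CE\Gamma$.*

PROOF. The second assertion follows from (2.1.5), since $\|g_1\|^2\le\lambda/T\le2(1+q)\Gamma$.

We have $-W'g_1=\lambda(q+t)/(m+q+2t)$. Reversing all the signs preserves $\lambda,m,q$ and reverses $t$. The average of the two values of the fraction is

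$$\frac{q(m+q)-2t^2}{(m+q)^2-4t^2}=\frac ym+\frac{q^2-2y^2-q^2y/m}{(m+q)^2-4t^2},\qquad y=q-\frac{2t^2}m .$$

Here $|y|\le q$. By (2.1.2), applied to both signs, the last fraction is at most $4(1+q)^5/m^2$ in absolute value.

Let $e$ be a unit vector parallel to $V^{-1/2}\mu$. Then $t^2/m\le\kappa^2(e'\omega)^2$ and $\Gamma/\kappa^2\le\lambda/m\le\Gamma$. The average of $-W'g_1$ over the two signs is therefore at least

$$\Gamma\left[\|\omega\|^2-2(e'\omega)^2-C(1+q)^5/n\right].$$

By (2.1.5), its expectation is at least $(p-2-C/n)E\Gamma$. □

## 3. A correction governed by the entropy of the sample.

Fix $0<\eta<1$ and $0<b\le b_0(\eta)$, where $b_0(\eta)<1$ is given by Lemma 6.3. Put $\beta=1-\eta$ and $\tau=b^{8(p+1)}$.

### 3.1. A smoothed negentropy.

Let $\phi_b$ be the $N(0,b^2I)$ density. For a distribution $P$ with finite second moments, put $u=P*\phi_b$ and

$$s(P)=\int[(u+\tau)\log(u+\tau)-\tau\log\tau]\,dy+\frac p2\log\big(2\pi e(1+b^2)\big),$$

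$$\psi_P=\nabla\phi_b*\log(u+\tau),\qquad\mathcal I(P)=\int\frac{\nabla u\nabla u'}{u+\tau}\,dy,\qquad M(P)=-\int\psi_P(z)z'\,dP .$$

The following facts are immediate from the definitions.

- The functional $s$ is bounded, and is invariant under translations and orthogonal maps. It is at least as large as its value for $\tau=0$.
- The function $\psi_P$ and each of its derivatives are bounded uniformly in $P$. In the supremum norm they are Lipschitz functions of $u$. Also $\int\nabla\psi_P\,dP=-\mathcal I(P)$.
- The quantities $s,\mathcal I,M$ are continuous on the weakly compact set $\mathcal P=\{P:\int zz'dP\le I\}$.

**LEMMA 3.1.1.** *We have $0\le M(P)\le I$. If $P$ has finite support, $H$ is symmetric, and $P^t$ is the image of $P$ under $e^{tH}$, then*

$$\frac d{dt}s(P^t)=-\operatorname{tr}HM(P^t).$$

PROOF. The derivative formula follows by differentiating under the integral.

Let $F(u)=u-\tau\log(1+u/\tau)$, so that $0\le F(u)\le u$ and $F'(u)=u/(u+\tau)$. Since $\int z\phi_b(y-z)\,dP=yu+b^2\nabla u$, integration by parts gives

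$$M=\Big(\int F(u)\Big)I-b^2\mathcal I=\int F(u)\,(I+b^2\nabla^2\log u). \tag{3.1.1}$$

The first expression is at most $I$. In the second, $I+b^2\nabla^2\log u(y)$ is $b^{-2}$ times the conditional covariance of $z\sim P$ given $z+b\xi=y$, where $\xi$ is standard normal. It is therefore nonnegative definite. □

Given the orbit, write $\sqrt nV^{-1/2}Z_i=\varepsilon_iz_i$ with the $z_i$ fixed, so that $n^{-1}\sum z_iz_i'=I$. Let $P_\varepsilon$ be the empirical distribution of the $\varepsilon_iz_i$, and let $P_0$ be that of the $2n$ points $\pm z_i$. Put $u_0=P_0*\phi_b$, $s_0=s(P_0)$ and

$$k_z(y)=\tfrac12[\phi_b(y-z)-\phi_b(y+z)],\qquad d=n^{-1}\sum\varepsilon_ik_{z_i}.$$

Then $P_\varepsilon*\phi_b=u_0+d$, where $u_0$ is even and $d$ is odd. Consequently

$$G:=n[s(P_\varepsilon)-s_0]=n\int(u_0+\tau)\,\chi\Big(\frac d{u_0+\tau}\Big)dy, \tag{3.1.2}$$

where $\chi(t)=\frac12[(1+t)\log(1+t)+(1-t)\log(1-t)]$.

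We have $t^2/2\le\chi(t)\le t^2(1+t^2)/2$ and $|d|\le u_0$. The integrand in (3.1.2) thus lies between $0$ and $u_0$, and $0\le G\le n$. Lemma 6.2 shows that

$$E_*e^{tG}\le C_t\qquad\text{for every }t<1. \tag{3.1.3}$$

The availability of every $t<1$ is what produces the exact exponent in Theorem 1.1.

### 3.2. The enlarged saving.

Let $e_i=\sqrt nS^{-1/2}(X_i-\bar X)$. Let $\hat s$ be the value of $s$ at their empirical distribution, and let $Q$ be the empirical distribution of the points $\pm e_i$. Define

$$U=n^{-1/2}\sum\psi_Q(e_i),\qquad x=\log T-n\beta(\hat s-2\eta),$$

$$w=e^{-\Psi(x)},\qquad\Psi(x)=\sqrt{x_+^2+n}-\sqrt n,\qquad g_2=-\lambda wS^{-1/2}U .$$

We use four properties of $\Psi$: it vanishes for $x\le0$, it is at least $x-\sqrt n$, its derivative lies in $[0,1]$, and its derivative has Lipschitz constant $n^{-1/2}$.

The corresponding functions of the orbit are $x_0=\log T_0-n\beta(s_0-2\eta)$ and $w_0=e^{-\Psi(x_0)}$. Put

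$$\Omega=E\Gamma+E[\lambda_0w_0].$$

Then $0<\Omega\le2E\operatorname{tr}V$.

**THEOREM 3.2.1.** *If $p\ge3$, then for each $k$ and large $n$,*

$$\Delta\big((g_1+g_2)/n\big)\le-c\,\Omega/n,\qquad E[\lambda w(1+q+G)^k]\le C_k\Omega. \tag{3.2.1}$$

PROOF. STEP 1. *Expansions on an orbit.* The $e_i$ are obtained by a common orthogonal map from

$$\tilde e_i=(I-\omega\omega'/n)^{-1/2}(\varepsilon_iz_i-\omega/\sqrt n).$$

Let $\tilde U$ be the statistic $U$ computed from the $\tilde e_i$. Then

$$W'g_2=-\lambda w\sqrt\kappa\,\omega'\tilde U,\qquad\|g_2\|^2\le\lambda w\|\tilde U\|^2. \tag{3.2.2}$$

The root mean square distance between $\tilde e_i$ and $\varepsilon_iz_i-\omega/\sqrt n$ is at most $\|\omega\|^2/n$. Since $u_0$ is even and $d$ is odd, the smoothed distribution of the $\pm\tilde e_i$ has a density which differs from $u_0$ by at most

$$C\big(\|\omega\|^2/n+\|\nabla d\|_\infty\|\omega\|/\sqrt n\big).$$

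Put $\Lambda_n=n^{-1/2}\sum\varepsilon_i\psi_{P_0}(z_i)$. Taylor's formula for the odd function $\psi_{P_0}$ now gives

$$\tilde U=\Lambda_n+\mathcal I(P_0)\omega+O\big(\|\omega\|^2/\sqrt n+\|\nabla d\|_\infty\|\omega\|\big). \tag{3.2.3}$$

In particular $\tilde U$ has bounded conditional moments. We have $E_*\int d^2\le C/n$, and the derivatives of $d$ are bounded. Hence $\|d\|_\infty$ and $\|\nabla d\|_\infty$ are $o_P(1)$, uniformly over orbits.

Apply Lemma 3.1.1 to $P_\varepsilon$ with $H=-\frac12\log(I-\omega\omega'/n)$. It gives

$$0\le n[s(P_\varepsilon)-\hat s]\le\tfrac n2\log\kappa\le q/2. \tag{3.2.4}$$

Along this path $\psi=\psi_{P_0}+o_P(1)$ uniformly. Because $\psi_{P_0}(z)z'$ is even, $M=M(P_0)+o_P(1)$ along the path as well. Together with (3.1.2), this yields

$$n(\hat s-s_0)=\frac12\int\frac{nd^2}{u_0+\tau}-\frac12\omega'M(P_0)\omega+o_P(1). \tag{3.2.5}$$

Finally, (2.1.3), (3.2.4) and $0\le\Psi'\le1$ give

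$$w/w_0\le2(1+q)e^{\beta G}. \tag{3.2.6}$$

STEP 2. *Orbits with $s_0\ge\eta$.* Fix $\kappa_0>1$. We claim that for large $n$ these orbits satisfy

$$E_*[W'g_2;\ \kappa\le\kappa_0]\le-c\lambda_0w_0. \tag{3.2.7}$$

It suffices to show that every sequence of such orbits and parameters, with $n\to\infty$, has a subsequence along which

$$E_*\big[(\lambda/\lambda_0)(w/w_0)\sqrt\kappa\,\omega'\tilde U;\ \kappa\le\kappa_0\big] \tag{3.2.8}$$

has a positive limit. The integrands are uniformly integrable by (3.1.3), (3.2.3) and (3.2.6).

Pass to a subsequence on which $P_0\to P$ weakly and $\beta\Psi'(x_0)\to\vartheta\in[0,\beta]$. Then $P\in\mathcal P$ is symmetric and $s(P)\ge\eta$. Write $u,\psi,\mathcal I,M$ for the quantities belonging to $P$, and let $\Sigma=\int zz'dP$.

Some variance may be lost in the limit. Choose $K_n\to\infty$, with $K_n=o(\sqrt n)$, so slowly that

$$n^{-1}\sum_{\|z_i\|\le K_n}z_iz_i'\to\Sigma .$$

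The indices with $\|z_i\|>K_n$ form a vanishing fraction of the sample. They contribute $o_P(1)$ to $\Lambda_n$, and to $\sqrt n\,d$ in $L^2(dy)$. Along a further subsequence, their contribution to $\omega$ converges in law to a symmetric vector $\omega_2$ with covariance $I-\Sigma$ and $E\|\omega_2\|^4\le3p^2$.

The remaining indices are independent of these, and the central limit theorem in Hilbert space applies to them: the summands are uniformly small and the covariance operators converge in trace norm. Thus

$$(\sqrt n\,d,\ \Lambda_n,\ \omega)\ \Rightarrow\ \big(\mathbb G(k),\ \mathbb G(\psi),\ \mathbb G(z)+\omega_2\big).$$

Here $\mathbb G$ is the standard Gaussian process indexed by the odd functions in $L^2(P)$, and it is independent of $\omega_2$.

Let $A$ be the trace class operator on this space with kernel $\int k_zk_{\tilde z}/(u+\tau)\,dy$. As shown before Lemma 6.3, $0\le A\le I$. By (2.1.3) and (3.2.5), the limit of (3.2.8) is

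$$E\Big[\exp\Big(\frac\vartheta2\int\frac{\mathbb G(k)^2}{u+\tau}\Big)\,e^{-\vartheta\omega'M\omega/2}\,\omega'\big(\mathbb G(\psi)+\mathcal I\omega\big)\Big].$$

Up to a positive normalizing constant, the first exponential changes the covariance operator of $\mathbb G$ to $(I-\vartheta A)^{-1}$. The limit is therefore positive by Lemma 6.3. This proves (3.2.7).

STEP 3. *The remaining contributions.* On every orbit, (3.1.3) and (3.2.6) give

$$E_*\big[|W'g_2|+\|g_2\|^2+\lambda w(1+q+G)^k;\ \kappa\le\kappa_0\big]\le C_k\lambda_0w_0 .$$

When $s_0<\eta$, we have $\lambda_0w_0\le\Gamma e^{\sqrt n-n\beta\eta}$. Such orbits contribute only $o(1)E\Gamma$.

For the event $\kappa>\kappa_0$, use the bounds $\|\tilde U\|\le C\sqrt n$, $G\le n$ and

$$\lambda w\le2(1+q)\Gamma\exp(\sqrt n+n\sup|s|).$$

Choose $\kappa_0$ in (2.1.4) with $a>1+\sup|s|$. This event then also contributes $o(1)E\Gamma$.

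We have proved the second assertion of (3.2.1), together with

$$EW'g_2\le-cE[\lambda_0w_0]+o(1)E\Gamma,\qquad E\|g_2\|^2\le C\Omega .$$

Adding Lemma 2.2.1 gives $EW'(g_1+g_2)\le-c\Omega$ and $E\|g_1+g_2\|^2\le C\Omega$. The first assertion follows. □

## 4. Efficient dominating estimators and their exact range.

### 4.1. An efficient correction.

We remove from $\bar X$ its regression on the sine transform of the residuals. The use of the empirical characteristic function for efficient estimation goes back to Feuerverger and McDunnough [15], and ridge regularization of a continuum of moments to Carrasco and Florens [8].

Let $\mathcal H=L^2(N(0,I_p))$, and let $\Xi(z)\in\mathcal H$ be the function $\xi\mapsto\sin\xi'z$. The map $\Xi$ and its derivative $\dot\Xi$ have norm at most one, and its second derivative is bounded. Put $\ell=\log n$.

For points $y_1,\dots,y_n$ with $n^{-1}\sum\|y_i\|^2=1$, set $a_i=\Xi(y_i)-[n^{-1}\sum_j\dot\Xi(y_j)]y_i$. Define $\gamma$ and the minimizer $B$ by

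$$1-\gamma=\min_B\Big\{n^{-1}\sum\|y_i-Ba_i\|^2+\|B\|^2/\ell\Big\}, \tag{4.1.1}$$

where $B:\mathcal H\to\mathbb R^p$ has the Hilbert–Schmidt norm. Then $0\le\gamma\le1$, $\|B\|^2\le\ell$ and $n^{-1}\sum\|a_i\|^2\le4$. Changing the sign of $y_i$ changes the sign of $a_i$ and preserves $B$ and $\gamma$.

The minimizer is

$$B=\Big(n^{-1}\sum y_i\otimes a_i\Big)\Big(n^{-1}\sum a_i\otimes a_i+I/\ell\Big)^{-1}.$$

Hence $B$ and $\gamma$ are Lipschitz, with constant $C\ell^2$, for the root mean square distance between samples.

Let $\hat\sigma^2=\operatorname{tr}S/n$ and $\sigma^2=\operatorname{tr}V/n$. From now on $B,\gamma$ are computed from the points $(X_i-\bar X)/\hat\sigma$, while $B_0,\gamma_0,a_i$ are computed from the points $Z_i/\sigma$. Define

$$\alpha=w\,\min\Big(1,\frac{n\lambda}{\operatorname{tr}S}\Big)\exp\Big\{-(\ell^2-\ell^3\gamma)_+-(\ell^2+x/\sqrt n)_+\Big\},$$

$$h=-\alpha\hat\sigma B\sum\Xi\big((X_i-\bar X)/\hat\sigma\big).$$

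Let $\alpha_0$ be given by the same formula with $w_0,\lambda_0,V,\gamma_0,x_0$ in place of $w,\lambda,S,\gamma,x$. Let $\mathcal A$ be the set of orbits for which $\gamma_0\ge1/(2\ell)$ and $x_0\le-\ell^2\sqrt n/2$.

**THEOREM 4.1.1.** *If $p\ge3$ and $n$ is large, then*

$$\Delta(h)\le-E\big[\alpha_0(\gamma_0-n^{-1/5})\operatorname{tr}V;\ \mathcal A\big]+n^{-3}\Omega. \tag{4.1.2}$$

PROOF. Let $\mathcal E=\{q\le n^{1/20},\ G\le n^{1/20}\}$. By the moment bounds for $\omega$ and $G$, $P_*(\mathcal E^c)=O(n^{-k})$ for every $k$.

The mean square distance between the two normalized samples is $2-2\hat\sigma/\sigma\le2q/n$. On $\mathcal E$, (2.1.3) and (3.2.4) give $|x-x_0|\le Cn^{1/20}$. Thus on $\mathcal E$,

$$\frac{\alpha/w}{\alpha_0/w_0}=1+O(n^{-1/4}),\qquad\frac{\hat\sigma}\sigma=1+O(n^{-1/4}),\qquad\|B-B_0\|=O(n^{-1/4}). \tag{4.1.3}$$

Since $\|W\|^2\le q\operatorname{tr}S$ and $\|h\|^2\le\alpha^2n\ell\operatorname{tr}S$, we always have

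$$\big|2W'h+\|h\|^2\big|\le3n\ell(1+q)\,\alpha\operatorname{tr}S. \tag{4.1.4}$$

CASE 1. *The event $\mathcal E^c$.* Use $\alpha\operatorname{tr}S\le n\lambda w$ in (4.1.4), and apply (3.2.1) with $k$ large. The contribution to $\Delta(h)$ is $o(n^{-3})\Omega$.

CASE 2. *The event $\mathcal E\cap\mathcal A^c$.* By (4.1.3), $\alpha\operatorname{tr}S\le Ce^{-\ell^2/2}n\lambda w$. The contribution is again $o(n^{-3})\Omega$.

CASE 3. *The event $\mathcal E\cap\mathcal A$.* Here $w=w_0=1$. Put $h_0=-\alpha_0\sigma B_0\sum a_i$. Independence of the signs, convexity and (4.1.1) give

$$E_*\|W+h_0\|^2=\sum\|Z_i-\alpha_0\sigma B_0a_i\|^2\le(1-\alpha_0\gamma_0)\operatorname{tr}V .$$

Note that $E_*\|W\|^2=\operatorname{tr}V$.

By Taylor's formula, $\sum\Xi((X_i-\bar X)/\hat\sigma)=\sum a_i+O(q)$. Since $E_*\|\sum a_i\|^2\le4n$, (4.1.3) implies

$$E_*[\|h-h_0\|^2;\ \mathcal E]\le C\alpha_0^2\ell n^{-1/2}\operatorname{tr}V .$$

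Khintchine's inequality also gives

$$E_*\big[\,\big|2W'h_0+\|h_0\|^2\big|;\ \mathcal E^c\big]\le C\alpha_0\ell\,P_*(\mathcal E^c)^{1/2}\operatorname{tr}V .$$

Combining these three bounds by the Cauchy–Schwarz inequality,

$$E_*[2W'h+\|h\|^2;\ \mathcal E]\le-\alpha_0\big(\gamma_0-C\sqrt\ell\,n^{-1/4}\big)\operatorname{tr}V .$$

The three cases together prove (4.1.2). □

### 4.2. Domination and efficiency.

The estimator is

$$\delta_n=\bar X+\frac1n\Big[\Big(1-\frac1n\Big)h+\frac{g_1+g_2}{n^2}\Big]. \tag{4.2.1}$$

PROOF OF THEOREM 1.1(a). By convexity and Theorem 3.2.1,

$$n^2[R(\delta_n;f,\theta)-R(\bar X;f,\theta)]\le(1-1/n)\Delta(h)-c\,\Omega/n^2. \tag{4.2.2}$$

For large $n$ we have $\gamma_0>n^{-1/5}$ on $\mathcal A$, so (4.1.2) gives $\Delta(h)\le n^{-3}\Omega$. The right side of (4.2.2) is then negative.

It remains to choose the tuning constants. Take $\eta_j\to0$ and $b_j\to0$ with $b_j\le b_0(\eta_j)$. Choose a strictly increasing sequence $n_j$ such that, for the $j$th pair and all $n\ge n_j$, (4.1.2) and (4.2.2) hold and the right side of (4.2.2) is negative. Use the $j$th pair when $n_j\le n<n_{j+1}$, and put $\delta_n=\bar X$ when $n<n_1$. None of these choices depends on $f$ or $\theta$. This proves (a) with $n_0=n_1$. □

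PROOF OF THEOREM 1.1(b). Fix $f$. By (4.1.2), (4.2.2) and $\Omega\le2E\operatorname{tr}V$, we have uniformly in $\theta$

$$nR(\delta_n;f,\theta)\le E[\sigma^2(1-\alpha_0\gamma_01_{\mathcal A})]+o(1). \tag{4.2.3}$$

The distribution $P_0$ has mean zero and covariance $I$. Hence $s_0$ is at least the Kullback–Leibler divergence of $P_0*\phi_b$ from $N(0,(1+b^2)I)$. Almost surely, $P_0*\phi_b$ converges weakly to the law of $\Sigma_f^{-1/2}Z$. Lower semicontinuity of the divergence gives $\liminf s_0\ge J(f)$.

Also $T_0\le n+n^2\|\theta\|^2/\lambda_0$, and $\lambda_0/n$ has a positive limit. Therefore, almost surely,

$$\limsup_n\ \sup_{\|\theta\|\le e^{rn}}x_0/n\le2r-J(f)<0,$$

and $n\lambda_0/\operatorname{tr}V\to\infty$. Eventually, for all these $\theta$, the inequality $\gamma_0\ge1/\ell$ implies that the orbit lies in $\mathcal A$ and that $\alpha_0=1$. The integrand in (4.2.3) is then at most $\sigma^2(1-\gamma_0+1/\ell)$.

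Insert any fixed operator into (4.1.1). The strong law of large numbers gives, almost surely,

$$\limsup_n\sigma^2(1-\gamma_0)\le E\Big\|Z-\int c(\xi)a_\xi(Z)\,d\xi\Big\|^2$$

for each bounded, compactly supported function $c:\mathbb R^p\to\mathbb R^p$. The map $\xi\mapsto a_\xi$ is continuous in $L^2(f)$, so the infimum of the right side is $v(f)$. The integrand in (4.2.3) is bounded by the uniformly integrable sequence $\sigma^2$. This proves the asserted upper bound.

By Lemma 6.4, $v(f)=0$ for a uniform density on a symmetric convex body, and $v(f)\le\operatorname{tr}\mathcal I_f^{-1}$ when the Fisher information is finite. In the latter case the location family is differentiable in quadratic mean. The local asymptotic minimax theorem ([20], Theorem 8.11) then states that every sequence of estimators has $\liminf_n\sup_{\|\theta\|\le1}nR\ge\operatorname{tr}\mathcal I_f^{-1}$. This gives the matching lower bound. □

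### 4.3. The range cannot be enlarged.

The converse combines Blyth's method [4] with the change of measure used in the Chernoff–Stein lemma [10].

PROOF OF THEOREM 1.1(c). Put $g=\delta_n^*-\bar X$. First let the errors have density $\varphi_f$, and give $\theta$ the prior $N(0,e^{2rn}I)$. The hypothesis implies

$$E\|g\|^2\le-2E\big[g'E(\bar X-\theta\mid X_1,\dots,X_n)\big].$$

The conditional expectation equals $(\Sigma_f/n)(e^{2rn}I+\Sigma_f/n)^{-1}\bar X$. By the Cauchy–Schwarz inequality,

$$E\|g\|^2\le4\operatorname{tr}(\Sigma_f^2)\,n^{-2}e^{-2rn}.$$

The uniform density on $\|\theta\|\le e^{rn}$ is at most a constant multiple of the prior density. Hence there are $\theta_n$ in this ball with $E_{\varphi_f,\theta_n}\|g\|^2\le Cn^{-2}e^{-2rn}$.

Choose $a$ with $J(f)<a<2r$. Then

$$P_{f,\theta_n}(\|g\|>1/n)\le P_f\Big(\sum\log\frac f{\varphi_f}(Z_i)>na\Big)+Ce^{n(a-2r)},$$

and the right side tends to zero by the law of large numbers. Thus, under $f$, $\sqrt n(\delta_n^*-\theta_n)$ converges in law to $N(0,\Sigma_f)$. Fatou's lemma completes the proof. □

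## 5. Remarks and conclusions.

Consider the general quadratic loss $(\delta-\theta)'D(\delta-\theta)$, with $D$ known and positive definite. Both $\mathcal U$ and $J$ are invariant under invertible linear maps, so we may apply (4.2.1) to the observations $D^{1/2}X_i$ and transform back. Domination and the critical exponent are unchanged, and the two risk levels become $\operatorname{tr}D\mathcal I_f^{-1}$ and $\operatorname{tr}D\Sigma_f$. No condition on the trace of $D$, such as that in [6], is needed.

For the uniform distribution on a ball, the basic example of [6],

$$J(f)=\frac p2\log\frac{2\pi e}{p+2}-\log(\text{volume of the unit ball}).$$

This is about $0.41$ when $p=3$. The limiting ratio of the maximum risk of $\delta_n$ on $\|\theta\|\le e^{rn}$ to the risk of $\bar X$ therefore jumps from $0$ to $1$ at $r\approx0.205$. The estimator uses neither the radius of the ball nor the fact that the distribution is uniform.

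The restriction $p\ge3$ is necessary. When $p\le2$, admissibility under normality and strict convexity of the loss force any estimator which is never worse than $\bar X$ to equal $\bar X$ almost everywhere.

Several limitations remain. The threshold $n_0$ and the rate at which $\eta$ and $b$ tend to zero come from compactness arguments and have not been computed. We make no claim about the size of the gain in moderate samples. Domination holds simultaneously for all $f\in\mathcal U$, but the limit in (b) is for each fixed $f$. The boundary case $r=J(f)/2$ is not treated.

## 6. Appendix.

**LEMMA 6.1.** *There is a constant $\kappa_1$ such that, for large $n$ and all $y\ge\kappa_1$,*

$$E[\Gamma;\ \kappa>y]\le(\kappa_1/y)^{n/8}E\Gamma .$$

*Consequently* (2.1.4) *holds.*

PROOF. Symmetry and unimodality give

$$P(|1-a'Z|\le t)\le t\qquad\text{for all }a\ne0,\ t>0. \tag{6.1}$$

We have $1/\kappa=\min_an^{-1}\sum(1-a'Z_i)^2$. If $\kappa>y$, the minimizing $a$ satisfies $|1-a'Z_i|\le\sqrt{2/y}$ for at least $n/2$ indices.

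Among these indices choose a set $N_1$ of $p$ whose vectors have the largest absolute determinant. Almost surely this determinant is nonzero. By Cramer's rule, each of the other vectors with such an index is a combination of these $p$ with coefficients in $[-1,1]$. Let $a(N_1)$ solve $a(N_1)'Z_j=1$ for $j\in N_1$. Then at least $n/2$ indices satisfy

$$|1-a(N_1)'Z_i|\le t:=(p+1)\sqrt{2/y}. \tag{6.2}$$

Next choose a set $N_2$ of $p$ indices maximizing the absolute determinant over the whole sample. The same argument gives $V\le np\,V(N_2)$, where $V(N_2)=\sum_{j\in N_2}Z_jZ_j'$.

As a function of $V$, $\Gamma$ is increasing and satisfies $\Gamma(cV)\le c^2\Gamma(V)$ for $c\ge1$. Thus $\Gamma(V)\le(np)^2\Gamma(V(N_2))$ for the chosen set, whereas $\Gamma(V(N_2))\le\Gamma(V)$ for every set of $p$ indices.

For large $n$, (6.2) holds on a set $N_3$ of $\lceil n/4\rceil$ indices disjoint from $N_1\cup N_2$. Sum over all possible triples of sets, condition on the errors indexed by $N_1\cup N_2$, and apply (6.1). When $t\le1$ this gives

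$$E[\Gamma;\ \kappa>y]\le(np)^2n^{2p}2^nt^{n/4}E\Gamma,$$

which proves the first assertion. Since $1+q\le n\kappa$, summing over the ranges $2^j\kappa_0<\kappa\le2^{j+1}\kappa_0$ gives (2.1.4) for any $\kappa_0>\kappa_1e^{8a}$. □

**LEMMA 6.2.** *For fixed $b$ and $0<t<1$, $E_*e^{tG}$ is bounded uniformly in $n$ and the orbit.*

PROOF. We first show that $E_*e^G\le e^{o(n)}$. Given $\zeta>0$, choose a ball outside which every $u_0$ has mass at most $\zeta$. The exterior of the ball contributes at most $n\zeta$ to (3.1.2).

Inside the ball use $\chi(y)=\sup_a(ay-\log\cosh a)$. The maximizing function

$$a=\frac12\log\frac{u_0+d+\tau}{u_0-d+\tau}$$

is bounded and Lipschitz, uniformly in all the variables. By the Arzelà–Ascoli theorem there is a finite set $\mathcal F$ of bounded functions supported on the ball, independent of $n$ and the orbit, such that

$$G\le2n\zeta+n\max_{a\in\mathcal F}\int(ad-u_0\log\cosh a).$$

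For fixed $a$, Jensen's inequality gives

$$E_*e^{n\int ad}=\prod_i\cosh\int ak_{z_i}\le\exp\Big(n\int u_0\log\cosh a\Big).$$

Hence $E_*e^G\le|\mathcal F|e^{2n\zeta}$, as required.

Now fix $\zeta$ so that $t_1=t(1+\zeta^2)<1$. Because $d$ is uniformly Lipschitz, the event $\|d\|_\infty>\zeta\tau$ forces $\|d\|_2\ge c$. By the bounded differences inequality, its probability is at most $Ce^{-cn}$. Hölder's inequality and the first part show that it contributes $o(1)$ to $E_*e^{tG}$.

Off this event, $tG\le t_1\varepsilon'A_n\varepsilon/2$, where

$$(A_n)_{ij}=n^{-1}\int\frac{k_{z_i}k_{z_j}}{u_0+\tau}.$$

We have $\operatorname{tr}A_n\le\int\phi_b^2/\tau$. Also $0\le A_n\le I$, since $(\sum c_ik_{z_i})^2\le nu_0\sum c_i^2|k_{z_i}|$ and $\int|k_z|\le1$. With $\xi$ standard normal in $\mathbb R^n$,

$$E_*e^{t_1\varepsilon'A_n\varepsilon/2}=E_\xi E_*e^{\sqrt{t_1}\,\xi'A_n^{1/2}\varepsilon}\le E_\xi e^{t_1\xi'A_n\xi/2}=\det(I-t_1A_n)^{-1/2}\le C.\qquad\square$$

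For the next lemma, let $P\in\mathcal P$ be symmetric. Let $z\sim P$ and $y=z+b\xi$ with $\xi$ standard normal, and put $\rho=\tau/(u(y)+\tau)$. The function $\psi$ and the operator $A$ of Section 3.2, acting on odd functions $a$, are

$$\psi(z)=E[(1-\rho)\nabla\log u(y)\mid z],\qquad Aa(z)=E\big[(1-\rho)E(a(z)\mid y)\mid z\big]. \tag{6.3}$$

Thus $0\le A\le I$ in $L^2(P)$, and $A$ is also a contraction in $L^4(P)$. For vector functions write $\langle a_1,a_2\rangle=\int a_1a_2'\,dP$.

**LEMMA 6.3.** *For each $\eta\in(0,1)$ there is a $b_0(\eta)\in(0,1)$ such that the following holds for $b\le b_0(\eta)$. Let $P\in\mathcal P$ be symmetric with $s(P)\ge\eta$ and covariance $\Sigma$. Let $0\le\vartheta\le1-\eta$ and $\mathcal R=(I-\vartheta A)^{-1}$. Let $(\Lambda,\omega_1)$ be centered normal with*

$$E\Lambda\Lambda'=\langle\psi,\mathcal R\psi\rangle,\qquad E\Lambda\omega_1'=\langle\psi,\mathcal Rz\rangle,\qquad N:=E\omega_1\omega_1'=\langle z,\mathcal Rz\rangle .$$

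*Let $\omega_2$ be independent of this pair and symmetric, with covariance $I-\Sigma$ and $E\|\omega_2\|^4\le3p^2$. Then, with $\omega=\omega_1+\omega_2$,*

$$E\big[e^{-\vartheta\omega'M\omega/2}\,\omega'(\Lambda+\mathcal I\omega)\big]>0. \tag{6.4}$$

PROOF. In this proof constants depend only on $p$ and $\eta$.

We first bound the effect of $\tau$. Each of $u\tau/(u+\tau)$, $u\log(1+\tau/u)$ and $\tau\log(1+u/\tau)$ is at most $C\tau^{1/(p+1)}u^{p/(p+1)}$. Hölder's inequality and the bound on second moments give $\int u^{p/(p+1)}\le C$. The integrals of the three functions are therefore $O(b^8)$.

In particular $\|\rho\|_4\le Cb^2$, and $s$ differs by $O(b^8)$ from its value for $\tau=0$. By (3.1.1),

$$M=I-b^2\mathcal I+O(b^8). \tag{6.5}$$

Since $\nabla\log u(y)=-E(\xi\mid y)/b$, its $L^4$ norm is at most $C/b$. Hence $\|\psi\|_4\le C/b$, and $\mathcal I$ differs by $O(b^2)$ from the Fisher information $\mathcal I_u$ of $u$. By (6.3), $\langle\psi,\psi\rangle\le\mathcal I$.

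Stam's inequality (see [11]) states that $-\int u\log u\ge\frac p2\log(2\pi ep/\operatorname{tr}\mathcal I_u)$. With $s(P)\ge\eta$, it gives

$$\operatorname{tr}\mathcal I\ge pe^{2\eta/p}-O(b^2). \tag{6.6}$$

Next, by (6.3),

$$(I-A)z=E\big[z-E(z\mid y)\mid z\big]+E\big[\rho E(z\mid y)\mid z\big].$$

The first term has $L^2$ norm at most $b\sqrt p$, and the second has $L^{4/3}$ norm at most $Cb^2$. The operator $\mathcal R$ has norm at most $1/\eta$ in both $L^2$ and $L^4$. From the identity $(1-\vartheta)\mathcal Rz=z-\vartheta\mathcal R(I-A)z$ we obtain

$$(1-\vartheta)E\Lambda\omega_1'=-M+O\big(b\sqrt{\operatorname{tr}\mathcal I}+b\big). \tag{6.7}$$

Since $I\le\mathcal R\le I/(1-\vartheta)$, we also have

$$(1-\vartheta)E\Lambda\Lambda'\le\mathcal I,\qquad\Sigma\le N\le I/\eta. \tag{6.8}$$

Suppose now that (6.4) fails along a sequence with $b\to0$. After passing to a subsequence, one of two cases holds.

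CASE 1. $\operatorname{tr}\mathcal I\to\infty$. The vector $\omega$ has covariance at least $I$ and bounded fourth moment, and $0\le M\le I$. Hence $E[e^{-\vartheta\omega'M\omega/2}\omega\omega']\ge cI$. By (6.8), the left side of (6.4) is at least $c\operatorname{tr}\mathcal I-C\sqrt{\operatorname{tr}\mathcal I}$. This is eventually positive, a contradiction.

CASE 2. $\mathcal I$ is bounded. Pass to a subsequence on which $\vartheta$, all the matrices and the law of $\omega_2$ converge, and keep the same letters for the limits. The expectations in (6.4) converge by uniform integrability. By (6.5)–(6.8), in the limit

$$M=I,\qquad E\Lambda\omega_1'=-\frac I{1-\vartheta},\qquad E\Lambda\Lambda'\le\frac{\mathcal I}{1-\vartheta},\qquad\operatorname{tr}\mathcal I>p .$$

The covariance matrix of $(\Lambda,\omega_1)$ is nonnegative definite. Therefore $N$ is invertible and

$$N^{-1}\le(1-\vartheta)\mathcal I. \tag{6.9}$$

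Let $\Theta$ be the second moment matrix of $\omega$ under the probability obtained by weighting with $e^{-\vartheta\|\omega\|^2/2}$. Gaussian integration by parts shows that the limit of (6.4) is a positive multiple of

$$\operatorname{tr}\big[\big((1-\vartheta)\mathcal I+\vartheta I\big)\Theta\big]-p. \tag{6.10}$$

Under this probability and given $\omega_2$, the vector $\omega$ is normal with covariance $\Theta_0=(N^{-1}+\vartheta I)^{-1}$ and mean $\Theta_0N^{-1}\omega_2$. Thus $\Theta\ge\Theta_0$. By (6.9), the quantity (6.10) is positive unless both $\omega_2=0$ and $N^{-1}=(1-\vartheta)\mathcal I$.

In that remaining case $\Sigma=I$, and

$$\operatorname{Cov}(\Lambda+\mathcal I\omega_1)\le\frac{\mathcal I}{1-\vartheta}-\frac{2\mathcal I}{1-\vartheta}+\mathcal IN\mathcal I=0 .$$

Since $\mathcal R\ge I$, the $L^2(P)$ norm of $\psi+\mathcal Iz$ tends to zero along the sequence. Taking its inner product with $z$ gives $\mathcal I\Sigma=M$ in the limit. Hence $\mathcal I=I$, which contradicts $\operatorname{tr}\mathcal I>p$. □

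**LEMMA 6.4.** *Let $f\in\mathcal U$. If $f$ has finite Fisher information, then $v(f)\le\operatorname{tr}\mathcal I_f^{-1}$. If $f$ is uniform on a symmetric convex body, then $v(f)=0$.*

PROOF. Project each coordinate of $z$, in $L^2(f)$, on the closed span of the $a_\xi$, and let $\nu(z)$ be the residual. It is odd. Put $K=E\nu\nu'=E\nu Z'$, so that $v(f)=\operatorname{tr}K$. Orthogonality gives

$$E[\nu(Z)\sin\xi'Z]=K\xi\,E\cos\xi'Z\qquad\text{for all }\xi .$$

By uniqueness of Fourier transforms, $\nu f=-K\nabla f$ in the sense of distributions.

If the Fisher information is finite, this implies $K=K\mathcal I_fK$. Then $\mathcal I_f^{1/2}K\mathcal I_f^{1/2}$ is an orthogonal projection, and $K\le\mathcal I_f^{-1}$.

If $f$ is uniform on a convex body, $K\nabla f$ is supported on the boundary, whereas $\nu f$ is an integrable function. Both must vanish, so $K=0$. □
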